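\documentclass[conference]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\K}{\mathcal K}
\newcommand{\Cb}{\mathcal C}
\newcommand{\Rs}{\mathcal R}
\newcommand{\pk}[1]{\|#1\|_\infty}

\begin{document}

\title{Regenerative Lateral Control of Trail-Following Convoys: Amplification as the Price of Bounded Errors without Leader Information}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A vehicle that steers along the trail of its predecessor inherits that vehicle's lateral error and adds its own. Followers are usually designed not to amplify what they inherit. This paper shows that, without leader information, they must amplify if the errors are to stay bounded. In the small-angle model, with tracking and sensing errors of at most $d$ per vehicle, every predecessor-only law of incremental peak or energy gain at most one, linear or not, has worst-case errors that grow at least linearly with convoy length. If the vehicles share a coordinate frame and a peak gain $\gamma>1$ is allowed, the smallest worst-case offset of the fitted paths in an arbitrarily long convoy is exactly $2d\gamma/(\gamma-1)$. We construct a law with finite preview that respects any curvature limit above that of the road and attains this value up to a factor. The factor depends only on the ratio of the two curvature bounds, and tends to one as the limit is relaxed. The law bounds the errors of loaded bicycle-model vehicles for any robustly stabilizing gains and any bounded feedforward mismatch. For vehicles with a common starting point, a discontinuous law keeps errors of order $d$ on planar roads, loops included, when $d$ is small compared with the smallest turning radius.
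\end{abstract}

\section{Introduction}

Where lane markings are hidden and no map is available, the vehicles of a convoy can steer along the path driven by the vehicle ahead. Each follower then copies a copy. Whether the last vehicle stays in its lane is a question of string stability \cite{swaroop,seiler}, in which the relevant error is the distance from a path that only the leader knows.

Earlier work ties bounded errors to information from the leader. Liu et al.\ and Somisetty and Darbha combined the trails of the leader and the predecessor \cite{liu,somisetty}. Li et al.\ showed that their linear onboard-sensing controllers cannot attenuate errors or bound them under perturbations, and obtained both properties by communicating the desired path \cite{li1,li2}. Closest to this paper, Kumar et al.\ separated amplification from accumulation \cite{kumar}. Their propagation transfer function $Q$ satisfies $Q(0)=1$, so errors accumulate even when its $\mathcal H_\infty$ norm is one, and they concluded that leader information is needed. All these results concern linear error propagation. For longitudinal spacing errors, Farnam and Sarlette proved an impossibility result that covers nonlinear, homogeneous, sampled controllers with relative measurements \cite{farnam}.

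This paper determines how amplification and accumulation are related over all predecessor-only laws. The following terms are used.
\begin{itemize}
\item The \emph{desired path} is known to the leader alone. The \emph{trail} of a vehicle is the path that it drives.
\item A \emph{fitting law} turns the measured trail of the predecessor into the \emph{fitted path} that the follower tracks. It may be nonlinear and may differ between vehicles.
\item The \emph{gain} of a law is the largest factor by which it enlarges the difference between two measured trails. A law of gain at most one is \emph{non-amplifying}.
\item The vehicles have a \emph{common frame} if they express trails in the same coordinates. The onboard-sensing mode of \cite{li1} already has one, through each vehicle's own GNSS receiver. No message is exchanged.
\end{itemize}
We make four contributions. The first three concern the small-angle model, with an error of at most $d$ added per vehicle.
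\begin{enumerate}
\item \emph{Non-amplification forces accumulation.} Every non-amplifying law, in the peak or the energy sense, has worst-case errors at least proportional to the convoy length (Theorems~\ref{thm:peak} and~\ref{thm:energy}). In the energy sense, the errors remain unbounded even with perfect sensing and any linear disturbance-rejection loop.
\item \emph{The exact trade-off.} With peak gain $\gamma>1$, the best bound on the offset of the fitted paths that holds for every convoy length is $2d\gamma/(\gamma-1)$ (Theorem~\ref{thm:peak}). For the energy gain, the same holds up to absolute constants.
\item \emph{A drivable law.} One law with finite preview, used by all followers, attains this bound up to a constant factor under any curvature limit above that of the road (Theorem~\ref{thm:main}). A common frame is necessary, and so is preview under a curvature limit (Proposition~\ref{prop:need}). For the uncertain loaded vehicles of \cite{kumar} with bounded sensing errors, uniformly bounded errors are achievable if and only if the closed-loop peak gain may exceed one (Theorem~\ref{thm:bike}).
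\item \emph{Planar roads.} If the vehicles share a starting point and $d$ is small compared with the turning radius, a discontinuous arc-spline law keeps errors of order $d$ without any linearization (Theorem~\ref{thm:plane}).
\end{enumerate}

The underlying idea is regeneration, as in digital repeaters \cite{pcm}. It is also classical that a chain of logic gates needs gain above one to restore its levels \cite{lohstroh}. A trail, however, has no prescribed levels, and the restored trail must be drivable. The new steps are lower bounds for arbitrary laws on paths, and a restoration that respects a curvature limit at any gain above one.

\section{Model and fitting laws}
\label{sec:model}

\subsection{Trails and fitted paths}

Until Section~\ref{sec:plane}, the road runs at small angles to a fixed straight axis, and $l\in\R$ is the distance along it. A \emph{path} is a continuous function of $l$, of at most quadratic growth, that gives the lateral position. Its second derivative is its curvature. Let $\K(\kappa)$ be the set of differentiable paths whose derivative is $\kappa$-Lipschitz. Equivalently, $f\in\K(\kappa)$ when $f-\kappa l^2/2$ is concave and $f+\kappa l^2/2$ is convex.

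The desired path is any $r_0\in\K(\kappa_0)$, where $\kappa_0>0$. Vehicle $i$ tracks the path $r_i$ and lays the trail $y_i=r_i+\varepsilon_i$, with tracking error $\pk{\varepsilon_i}\le\eta$. Follower $i$ measures $y_{i-1}+n_i$, with sensing error $\pk{n_i}\le\sigma$. Its fitting law $\Phi_i$ is any map from paths to paths. Thus
\begin{equation}
r_i=\Phi_i(r_{i-1}+v_i),\qquad \pk{v_i}\le d:=\eta+\sigma,
\label{eq:model}
\end{equation}
where $v_i=\varepsilon_{i-1}+n_i$ is continuous and otherwise arbitrary, and $d>0$. The worst-case offset is
\[
E_N=\sup_{r_0,\,v_1,\dots,v_N}\ \max_{i\le N}\pk{r_i-r_0},\qquad E_\infty=\sup_NE_N .
\]
The lateral error $e_i=y_i-r_0$ differs from $r_i-r_0$ by at most $\eta$.

\paragraph*{Closed-loop reading} One may also take $\Phi_i$ to be the whole closed loop, from the measured trail to the follower's own trail. Then $\eta=0$ and $d=\sigma$. In this reading, the lower bounds below do not require the controller to be divided into fitting and tracking.

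\subsection{Gain, preview and curvature limit}

A law has \emph{peak gain} at most $\gamma$ if
\[
\pk{\Phi(u)-\Phi(\tilde u)}\le\gamma\pk{u-\tilde u}
\]
for all paths $u,\tilde u$. It has \emph{energy gain} at most $\gamma$ if the same holds with $\|\cdot\|_2$. For a transfer function, these gains are the $\mathcal L_1$ norm of the impulse response and the $\mathcal H_\infty$ norm.

A law has \emph{preview} $L$ if $\Phi(u)(l)$ depends only on the restriction of $u$ to $(-\infty,l+L]$. The laws \emph{respect the curvature limit} $\kappa_1\ge\kappa_0$ if every $r_i$ that can occur in \eqref{eq:model} lies in $\K(\kappa_1)$. For $\gamma>1$, we write
\begin{equation}
p=\frac{2d\gamma}{\gamma-1},\qquad\text{so that}\qquad\gamma(p-2d)=p .
\label{eq:p}
\end{equation}

\section{Amplification versus accumulation}
\label{sec:lower}

\subsection{Peak gain}

\begin{theorem}[Exact trade-off]
\label{thm:peak}
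Let every $\Phi_i$ have peak gain at most $\gamma>0$, with no restriction on preview or curvature.
\begin{enumerate}
\item[(a)] $E_N\ge d\sum_{j=0}^{N-1}\gamma^{-j}$. In particular, $E_N\ge Nd$ if $\gamma\le1$.
\item[(b)] If $\gamma>1$, then $E_\infty\ge p$.
\item[(c)] For each $\gamma>1$, one law of peak gain $\gamma$, used by all followers, gives $E_\infty=p$.
\end{enumerate}
\end{theorem}

\begin{proof}
Parts (a) and (b) use only constant desired paths. Consider two runs of the convoy, and let $D_i=\pk{r_i-\tilde r_i}$. If $D_{i-1}>0$, choose
\[
v_i=-\tilde v_i=\min\{d,D_{i-1}/2\}\,(\tilde r_{i-1}-r_{i-1})/D_{i-1},
\]
and otherwise choose $v_i=\tilde v_i=0$. The two measured trails are then at distance $(D_{i-1}-2d)_+$, so
\begin{equation}
D_i\le\gamma(D_{i-1}-2d)_+ .
\label{eq:merge}
\end{equation}

(a) Take two constant desired paths with $D_0=2d\sum_{j=0}^{N-1}\gamma^{-j}$. By induction, $D_i\le2d\sum_{j=0}^{N-1-i}\gamma^{-j}$, so $D_N=0$. One path is within $E_N$ of both desired paths, and hence $2E_N\ge D_0$.

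(b) Suppose $E:=E_\infty<\infty$. Let $\Rs_i(x)$ be the set of paths $r_i$ that can occur when $r_0\equiv x$. Each is within $E$ of $x$. Call $x$ and $\tilde x$ \emph{confusable} if $\Rs_i(x)$ and $\Rs_i(\tilde x)$ intersect for some $i$. They then intersect for all larger $i$.

By \eqref{eq:p} and \eqref{eq:merge}, $p-D_i\ge\gamma(p-D_{i-1})$ as long as $D_i>0$. A distance below $p$ can therefore be driven to zero. This proves the following fact: if, for some $i$, a member of $\Rs_i(x)$ and a member of $\Rs_i(\tilde x)$ are at distance less than $p$, then $x$ and $\tilde x$ are confusable.

Let $X$ be the supremum of the numbers confusable with $0$. Then $p\le X\le2E$. Fix $0<\xi<p$, and choose $x_1\in(X-\xi,X]$ confusable with $0$. The numbers $x_2=X-p+2\xi$ and $x_3=X+\xi$ differ by less than $p$, so they are confusable. For large $i$, there are thus paths
\[
z\in\Rs_i(0)\cap\Rs_i(x_1),\qquad\tilde z\in\Rs_i(x_2)\cap\Rs_i(x_3).
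\]
Since $x_3>X$ is not confusable with $0$, the fact gives $\pk{z-\tilde z}\ge p$. On the other hand, $x_1-E\le z\le E$ and $x_3-E\le\tilde z\le x_2+E$. Because $x_2>0$, both paths take their values in $[X-\xi-E,\ x_2+E]$. Hence $p\le2E-p+3\xi$. Let $\xi\to0$.

(c) Let $f$ equal $kp$ on $[kp-d,kp+d]$ for each $k\in\Z$, and be continuous and affine between these intervals. By \eqref{eq:p}, its slope there is $\gamma$. Set $\Phi(u)=f\circ u$. Since $f$ maps $[kp-d,(k+1)p+d]$ into $[kp,(k+1)p]$, every $r_i(l)$ lies in an interval $[kp,(k+1)p]$ that contains $r_0(l)$.
\end{proof}

\begin{remark}
Suppose the leader's trail is also available, with error at most $d$, and is given the weight $1-\alpha$ as in \cite{kumar}. Then $\pk{r_i-r_0}\le\alpha\pk{r_{i-1}-r_0}+d$, and the offset is at most $d/(1-\alpha)$. For $\alpha=1/\gamma$, this equals $p/2$. A gain $\gamma$ therefore replaces a leader weight $1-1/\gamma$, at the cost of a factor of two in the bound.
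\end{remark}

The law in (c) produces paths with corners. Section~\ref{sec:upper} replaces it with one that a vehicle can follow.

\subsection{Energy gain and rejected disturbances}

One might hope to escape Theorem~\ref{thm:peak} by using the $\mathcal H_\infty$ criterion, or by rejecting slow disturbances with integral action. To cover both, let
\begin{equation}
v_i=Gw_i,\qquad\pk{w_i}\le d,
\label{eq:G}
\end{equation}
where $G$ is convolution with a finite real measure, with frequency response $G(j\nu)$, and define $E_N$ with the supremum over the $w_i$. The choice $G=1$ gives \eqref{eq:model}.

Equation \eqref{eq:G} also describes perfect sensing, when a linear steering loop is driven by an arbitrary nonlinear function of the predecessor's trail. In that case, $r_i$ is the trail that vehicle $i$ would lay without its own disturbance, and $G$ is the response of the loop to that disturbance.

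\begin{theorem}[Energy gain]
\label{thm:energy}
Let every $\Phi_i$ have energy gain at most $\gamma>0$. For every $\nu>0$, with $d_\nu=d|G(j\nu)|$,
\begin{equation}
3E_N+d_\nu\ge\min\Bigl\{\frac{\kappa_0}{2\nu^2},\ d_\nu\sum_{k=0}^{N-1}\gamma^{-2k}\Bigr\}.
\label{eq:energy}
\end{equation}
Consequently:
\begin{enumerate}
\item[(a)] If $G=1$, then $E_N\ge(N-1)d/3$ for $\gamma\le1$, and $E_\infty\ge p/16$ for $\gamma>1$.
\item[(b)] If $G$ is causal and nonzero, and $\gamma\le1$, then $E_\infty=\infty$.
\end{enumerate}
\end{theorem}

\begin{proof}
Let $A=2(3E_N+d_\nu)$. We may assume $d_\nu>0$ and $A\nu^2<\kappa_0$. Choose a smooth, compactly supported $\chi$ with $0\le\chi\le1$ and $\int\chi<\frac{3\pi}8\int\chi^2$. Set
\[
w(l)=\chi(l/\Lambda)\cos\bigl(\nu l-\arg G(j\nu)\bigr),\qquad\varphi=\frac{Gw}{|G(j\nu)|}.
\]
As $\Lambda\to\infty$, dominated convergence shows that $\varphi-\chi(l/\Lambda)\cos\nu l$ is $o(1)$ in $\mathcal L_\infty$ and $o(\Lambda)$ in $\mathcal L_1$. Likewise, $\varphi''+\nu^2\varphi$ is $o(1)$ in $\mathcal L_\infty$. The ratio $\|\varphi\|_1/\|\varphi\|_2^2$ thus tends to $4\int\chi/(\pi\int\chi^2)$. For large $\Lambda$,
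\[
A\varphi\in\K(\kappa_0),\qquad\|\varphi\|_1\le\tfrac32\|\varphi\|_2^2 .
\]

Run the convoy once on $r_0=A\varphi$ with $w_i=-dw$, and once on $\tilde r_0=0$ with $\tilde w_i=dw$. Let $h_i=r_i-\tilde r_i$. Then $\|h_i\|_2\le\gamma\|h_{i-1}-2d_\nu\varphi\|_2$. For $i\le N$, we have $\pk{h_i-A\varphi}\le2E_N$, and so
\[
\langle h_i,\varphi\rangle\ge(A-3E_N)\|\varphi\|_2^2 .
\]
The numbers $x_i=\|h_i\|_2^2/\|\varphi\|_2^2$ therefore satisfy
\[
x_i\le\gamma^2\bigl[x_{i-1}-4d_\nu(A-3E_N-d_\nu)\bigr]=\gamma^2(x_{i-1}-2d_\nu A).
\]
Since $x_0=A^2$ and $x_N\ge0$, it follows that $A\ge2d_\nu\sum_{k<N}\gamma^{-2k}$. This proves \eqref{eq:energy}.

(a) Let $\nu\to0$. This gives the first claim and, for $\gamma>1$, $E_\infty\ge d/(3(\gamma^2-1))$. The last bound exceeds $p/16$ when $\gamma\le1.15$. For larger $\gamma$, use $E_1\ge d>p/16$, which holds because the desired paths $\pm d$ can produce the same measurement.

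(b) A nonzero bounded analytic function on a half-plane has nonzero boundary values almost everywhere. Hence $d_\nu>0$ for arbitrarily small $\nu$, and $d_\nu$ is bounded. In \eqref{eq:energy}, let $N\to\infty$ and then $\nu\to0$ through such values.
\end{proof}

\subsection{A common frame and preview}

\begin{proposition}
\label{prop:need}
In \eqref{eq:model}, the following hold for any gain.
\begin{enumerate}
\item[(a)] If $\Phi_i(u+c)=\Phi_i(u)+c$ for all $i$, $u$ and constants $c$, then $E_N\ge Nd$.
\item[(b)] If the laws respect the curvature limit $\kappa_1$ and have preview $L<\lambda:=\sqrt{2d/\kappa_1}$, then $E_N\ge\kappa_0(\lambda-L)^2N^2/2$.
\end{enumerate}
\end{proposition}

\begin{proof}
(a) The choices $v_i\equiv d$ and $v_i\equiv-d$ give paths $r_N$ that differ by $2Nd$.

(b) Take the desired paths $\pm\kappa_0(l_+)^2/2$, and let $l_i=i(\lambda-L)$. Suppose $r_{i-1}=\tilde r_{i-1}$ up to $l_{i-1}$, as is true for $i=1$. By the curvature limit, they differ by at most $\kappa_1\lambda^2=2d$ up to $l_{i-1}+\lambda$. Let $v_i=-\tilde v_i$ be $(\tilde r_{i-1}-r_{i-1})/2$ clipped to $[-d,d]$. The measured trails agree up to $l_{i-1}+\lambda$, so $r_i=\tilde r_i$ up to $l_i$. At $l_N$, the desired paths differ by $\kappa_0l_N^2$.
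\end{proof}

Part (a) is the nonlinear form of the identity $Q(0)=1$ in \cite{kumar}. A law can avoid it only by using absolute lateral position.

\section{Bounded errors under a curvature limit}
\label{sec:upper}

Smoothing the output of the law in Theorem~\ref{thm:peak}(c) would move it off the levels that the next follower has to recognize. We instead use levels that are themselves smooth paths, and a smoothing that leaves them unchanged. Throughout this section, $\gamma>1$ and $\kappa_1>\kappa_0$.

\subsection{A codebook of paths}

Choose the parameters $\theta$, $m$ and $P$ as follows.
\begin{itemize}
\item \emph{Case 1}, $\kappa_1\ge3\kappa_0$: take $\theta=m=\sqrt{3\kappa_0/\kappa_1}$ and $P=p/(1-\theta/2)$.
\item \emph{Case 2}, $\kappa_1<3\kappa_0$: take $\theta=1$, let $m$ be the least integer above $\kappa_0/(\kappa_1-\kappa_0)$, and take $P=16(m+1)p$.
\end{itemize}
In both cases, set
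\begin{equation}
\begin{gathered}
h=\sqrt{mP/\kappa_0},\qquad M=\lceil m\rceil+1,\\
B=(1+m/3)P,\qquad\kappa_c=M\kappa_0/(\theta m).
\end{gathered}
\label{eq:par}
\end{equation}
Then $\kappa_c$ equals $2\kappa_1/3$ in Case 1 and $(1+1/m)\kappa_0$ in Case 2, so $\kappa_c<\kappa_1$.

For a sequence $z=(z_k)_{k\in\Z}$, let $Sz$ be the piecewise linear interpolant of the points $(kh,z_k)$, averaged over a centered window of length $\theta h$. Then $(Sz)(l)$ is a convex combination of the $z_k$ with $|kh-l|\le3h/2$. Write $\Delta^2z_k=z_{k+1}-2z_k+z_{k-1}$. The second derivative of $Sz$ is $\Delta^2z_k/(\theta h^2)$ where $|l-kh|<\theta h/2$, and zero elsewhere. Also,
\begin{equation}
(Sz)(kh)=z_k+\theta\,\Delta^2z_k/8 .
\label{eq:node}
\end{equation}
The \emph{codebook} is
\[
\Cb=\{Sz:\ z_k\in P\Z,\ |\Delta^2z_k|\le MP\text{ for all }k\}\subset\K(\kappa_c).
\]
It is fixed in the common frame and does not depend on the road. Its members may cross or touch. The key property is that wherever one rises above another, it does so by at least $p$ nearby.

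\begin{proposition}[Covering and one-sided separation]
\label{prop:code}
\leavevmode
\begin{enumerate}
\item[(a)] For each $r_0\in\K(\kappa_0)$, there are $a,b\in\Cb$ with $r_0-B\le a\le r_0\le b\le r_0+B$.
\item[(b)] If $a,c\in\Cb$ and $a(l)>c(l)$, then $a(t)-c(t)\ge p$ for some $t$ with $|t-l|\le3h/2$.
\end{enumerate}
\end{proposition}

\begin{proof}
(a) Let $z_k=r_0(kh)$, so that $|\Delta^2z_k|\le\kappa_0h^2=mP$. Interpolation changes $r_0$ by at most $\kappa_0h^2/8$, and averaging by at most $\kappa_0\theta^2h^2/24$. Hence $\pk{Sz-r_0}\le mP/6$.

Round $z_k+mP/6$ up to a multiple $z_k^+$ of $P$. The rounding errors lie in $[0,P)$, so $|\Delta^2z_k^+|<(m+2)P$. Being a multiple of $P$, this is at most $MP$. Thus $b=Sz^+\in\Cb$, and $r_0\le b\le r_0+mP/3+P$. The construction of $a$ is symmetric.

(b) Write $a-c=P\,Sn$, with integers $n_k$ and $|\Delta^2n_k|\le2M$. In Case 1, $M=2$. Some $k$ with $|kh-l|\le3h/2$ has $n_k\ge1$, and \eqref{eq:node} gives $(a-c)(kh)\ge P(1-\theta/2)=p$.

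In Case 2, choose $k$ with $|l-kh|\le h/2$. Let $D=\Delta^2n_k$ and $F=n_{k+1}-n_{k-1}$. For $|x|\le1/2$,
\[
(Sn)(kh+xh)=n_k+D/8+Fx/2+Dx^2/2 .
\]
The maximum over this interval is positive. If it is attained at an endpoint, it equals $(n_k+n_{k\pm1})/2$. Otherwise $D<0$, and it equals $n_k+D/8-F^2/(8D)$, a multiple of $1/(8|D|)$. In either event, it is at least $1/(16M)=p/P$.
\end{proof}

\subsection{Restoring and smoothing}

The first stage of the law is a local version of McShane's extension formula \cite{mcshane}:
\begin{equation}
(Uu)(l)=\inf_{c\in\Cb}\Bigl\{c(l)+\gamma\!\max_{|t-l|\le3h/2}\!\bigl(u(t)-c(t)-d\bigr)_+\Bigr\}.
\label{eq:U}
\end{equation}

\begin{proposition}[Restoring]
\label{prop:U}
The map $U$ takes paths to paths and has peak gain at most $\gamma$. If $a,b\in\Cb$ and $a-d\le u\le b+d$, then $a\le Uu\le b$.
\end{proposition}

\begin{proof}
Fix $l$. We prove the last claim using its hypothesis only on the window $|t-l|\le3h/2$. The choice $c=b$ gives $(Uu)(l)\le b(l)$. A term of \eqref{eq:U} with $c(l)\ge a(l)$ is at least $a(l)$. If $c(l)<a(l)$, let $D$ be the maximum of $a-c$ on the window. By Proposition~\ref{prop:code}(b), $D\ge p$, so $\gamma(D-2d)\ge D$. The term is therefore at least
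\[
c(l)+\gamma(D-2d)\ge c(l)+D\ge a(l).
\]

For an arbitrary path $u$, constant codewords $a,b$ now show that $|(Uu)(l)|$ exceeds the maximum of $|u|$ on the window by at most $P$. Each term of \eqref{eq:U} is $\gamma$-Lipschitz in $u$, and hence so is the infimum.

It remains to check continuity. Since $\gamma>1$, an upper bound on a term bounds $|c(l)|$ and bounds $c$ from below on the window. With $|c''|\le\kappa_c$, it also bounds $|c'(l)|$. On a bounded interval, \eqref{eq:U} is therefore a minimum of finitely many continuous functions.
\end{proof}

The second stage is a local version of the double envelope of Lasry and Lions \cite{lasry}. Let $\Lambda=4\sqrt{B/(\kappa_1-\kappa_c)}$, and define
\[
(Hf)(l)=\sup_{\substack{s,t\ge0\\0<s+t\le\Lambda}}\Bigl\{\frac{tf(l-s)+sf(l+t)}{s+t}-\frac{\kappa_1st}2\Bigr\}
\]
and $H^\ast f=-H(-f)$. Both maps take paths to paths.

\begin{proposition}[Smoothing]
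\label{prop:H}
The map $H^\ast H$ has peak gain at most one. Let $a,b\in\K(\kappa_c)$, $b-a\le2B$ and $a\le f\le b$. Then $a\le H^\ast Hf\le b$ and $H^\ast Hf\in\K(\kappa_1)$.
\end{proposition}

\begin{proof}
Both $H$ and $H^\ast$ preserve order and commute with the addition of constants, so their peak gains are at most one. Let $g=f-\kappa_1l^2/2$. Then $(Hf)(l)-\kappa_1l^2/2$ is the supremum of the values at $l$ of the chords of $g$, over intervals that contain $l$ and have length at most $\Lambda$. If $g$ is concave, this supremum is $g(l)$. Hence $H$ and $H^\ast$ fix every member of $\K(\kappa_1)$. In particular, they fix $a$ and $b$, and preserve the inequalities $a\le f\le b$.

Next consider an interval of length $D>\Lambda$. Write $g=(a-\kappa_1l^2/2)+(f-a)$, where $0\le f-a\le2B$. At the midpoint, $g$ exceeds its chord by at least
\[
(\kappa_1-\kappa_c)D^2/8-2B\ge0 .
\]
The chords over the two halves thus lie above the chord over the whole interval. By repeated halving, the restriction on the length does not change the supremum. The unrestricted supremum is the least concave majorant of $g$, so $Hf-\kappa_1l^2/2$ is concave.

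The same argument, applied to $-Hf$, shows that $H^\ast Hf+\kappa_1l^2/2$ is convex. Finally, $H^\ast Hf$ is an infimum of convex combinations of translates of $Hf$, plus constants. Each of these is concave after $\kappa_1l^2/2$ is subtracted. Hence $H^\ast Hf-\kappa_1l^2/2$ is concave.
\end{proof}

\subsection{The uniform bound}

\begin{theorem}[Bounded errors]
\label{thm:main}
Let $\gamma>1$ and $\kappa_1>\kappa_0$, and let every follower use $\Phi=H^\ast HU$. This law has peak gain at most $\gamma$, respects the curvature limit $\kappa_1$, and gives
\[
p\le E_\infty\le Cp .
\]
It reads the measured trail only within the distance $L=3h/2+2\Lambda=C'\sqrt{p/\kappa_0}$. The constants $C$ and $C'$ depend only on $\kappa_0/\kappa_1$. If $\kappa_1\ge3\kappa_0$, then
\[
C=\frac{1+\theta/3}{1-\theta/2}\le\frac83,\qquad\theta=\sqrt{3\kappa_0/\kappa_1},
\]
so that $C\to1$ as $\kappa_0/\kappa_1\to0$, uniformly in $\gamma$ and $d$.
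\end{theorem}

\begin{proof}
Given $r_0$, take $a$ and $b$ from Proposition~\ref{prop:code}(a). Suppose $a\le r_{i-1}\le b$, as is true for $i=1$. Then $a-d\le r_{i-1}+v_i\le b+d$. Propositions~\ref{prop:U} and~\ref{prop:H} give $a\le r_i\le b$ and $r_i\in\K(\kappa_1)$. By induction, $E_\infty\le B$. The same propositions bound the gain, and \eqref{eq:par} gives the constants. The lower bound is Theorem~\ref{thm:peak}(b).
\end{proof}

No follower knows $a$ or $b$. The law preserves the corridors between all ordered pairs of codewords at once, and one of these corridors contains the desired path.

\begin{remark}
The proof of Proposition~\ref{prop:H} holds for any $\kappa_c<\kappa_1$ and $B>0$. Take $\kappa_c=\kappa_0$, $B=Nd$ and the corridors $r_0\pm id$. Then $H^\ast H$ alone gives $E_N\le Nd$, so the optimum at peak gain one is exactly $Nd$. Combining this with Theorems~\ref{thm:peak}(a) and~\ref{thm:main}, the optimal $E_N$ is of order $\min\{Nd,p\}$ for all $N$ and $\gamma>1$, with constants that depend only on $\kappa_0/\kappa_1$.
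\end{remark}

\paragraph*{Size of the bounds} Let $d=2$~cm. Any law of peak gain at most one has $E_{50}\ge1$~m. With $\gamma=2$, the optimum for an unlimited convoy is $8$~cm. On roads of radius at least $250$~m, with $\kappa_1=3\kappa_0$, Theorem~\ref{thm:main} guarantees $22$~cm with $68$~m of preview. These values come from the formulas, and the preview has not been optimized.

For the energy gain, a simpler law matches Theorem~\ref{thm:energy}(a).

\begin{proposition}[Energy gain]
\label{prop:wave}
There is an absolute constant $K$ such that, for each $\gamma>1$, some law of energy gain at most $\gamma$ and preview $K\sqrt{p/\kappa_0}$ respects the curvature limit $K\kappa_0$ and gives $E_\infty\le Kp$.
\end{proposition}

\begin{proof}
There is a compactly supported $C^2$ function $\phi$ whose integer translates are orthonormal, and whose orthogonal expansion reproduces affine functions \cite{daubechies}. In this proof, let $h=\sqrt{p/\kappa_0}$, $\phi_k(l)=\phi(l/h-k)$ and $c_k(u)=h^{-1}\int u\phi_k$. Let $f$ be as in Theorem~\ref{thm:peak}(c), with $d\|\phi\|_1$ in place of $d$. Define
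\[
\Phi(u)=\textstyle\sum_kf(c_k(u))\,\phi_k .
\]
Bessel's inequality bounds the energy gain by $\gamma$. By orthonormality, $c_k(r_i)=f(c_k(r_{i-1})+c_k(v_i))$. As in Theorem~\ref{thm:peak}(c), $|c_k(r_i)-c_k(r_0)|\le p\|\phi\|_1$.

Fix $l$, and let $q$ be the tangent to $r_0$ at $l$. Then $r_i-q=\sum_k(c_k(r_i)-c_k(q))\phi_k$. Boundedly many terms contribute at $l$, and their coefficients are $O(p+\kappa_0h^2)=O(p)$. Hence $r_i(l)-r_0(l)=O(p)$ and $r_i''(l)=O(p/h^2)=O(\kappa_0)$.
\end{proof}

\section{Load uncertainty and planar roads}

\subsection{Loaded bicycle model}

Take the vehicle and the steering controller of \cite{kumar}, with the straight axis as the coordinate line. With a steering disturbance $w_i$, the trail is
\begin{gather*}
y_i=Q_ir_i+T_iw_i,\\
Q_i(s)=T_i(s)\bigl[k_e+k_\psi s+(k_\omega V+\hat k_{\mathrm{ff},i}W(s))s^2\bigr].
\end{gather*}
Here $V$ is the speed, $k_e,k_\psi,k_\omega$ are the feedback gains, $\hat k_{\mathrm{ff},i}$ is the feedforward gain, and $W$ averages over a finite preview window. The transfer functions act by convolution on the whole line. For stabilizing gains, $T_i$ is rational, stable and strictly proper. Moreover, $Q_i(0)=1$ and $Q_i'(0)=0$ for every feedforward gain \cite[Prop.~2]{kumar}.

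It follows that
\[
\frac{Q_i-1}{s^2}=\frac{T_i(k_e+k_\psi s)-1}{s^2}+T_i(k_\omega V+\hat k_{\mathrm{ff},i}W)
\]
has an integrable, exponentially decaying impulse response $g_i$. Let the loads, tire stiffnesses and feedforward gains range over a compact set on which the feedback gains are stabilizing. They may differ between vehicles. By continuity, $\|g_i\|_1$ and the peak gain of $T_i$ have finite bounds $\mu$ and $\tau$ on this set.

\begin{theorem}[Loaded convoy]
\label{thm:bike}
For these vehicles, let $\pk{w_i}\le\bar w$ and $\pk{n_i}\le\sigma$, with $\sigma>0$.
\begin{enumerate}
\item[(a)] Let the followers use the law of Theorem~\ref{thm:main}, designed for $d=\eta+\sigma$ with $\eta=\mu\kappa_1+\tau\bar w$. Then, for every $i$,
\[
\pk{e_i}\le\eta+\frac{2C\gamma}{\gamma-1}(\eta+\sigma).
\]
\item[(b)] Predecessor-only controllers with closed-loop peak gain at most $\gamma_{\mathrm{cl}}$ can keep the lateral errors bounded uniformly in the convoy length if and only if $\gamma_{\mathrm{cl}}>1$.
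\end{enumerate}
\end{theorem}

\begin{proof}
(a) We have $\varepsilon_i=g_i*r_i''+T_iw_i$. Thus $r_{i-1}\in\K(\kappa_1)$ implies $\pk{\varepsilon_{i-1}}\le\eta$ and $\pk{v_i}\le d$. The induction in Theorem~\ref{thm:main} then gives $r_i\in\K(\kappa_1)$ and $\pk{r_i-r_0}\le Cp$.

(b) For necessity, set $w_i=0$. The leader follows constant desired paths exactly, and Theorem~\ref{thm:peak}(a), in the closed-loop reading, gives errors of at least $N\sigma$.

For sufficiency, let $J$ be a smooth, even, nonnegative kernel of unit mass, dilated to have support $[-\ell,\ell]$. Let follower $i$ track $J*r_i$. The impulse response from $r_i$ to $y_i$ is $J+g_i*J''$, whose $\mathcal L_1$ norm is at most $1+\mu\|J''\|_1$. Choose $\ell$ so large that this is at most $\sqrt{\gamma_{\mathrm{cl}}}$. If $r_i\in\K(\kappa_1)$, then $J*r_i\in\K(\kappa_1)$ and $\pk{J*r_i-r_i}\le\kappa_1\ell^2/2$. The argument of (a) now applies with $\gamma=\sqrt{\gamma_{\mathrm{cl}}}$ and with $\eta$ increased by $\kappa_1\ell^2/2$.
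\end{proof}

Part (a) places no condition on the $\mathcal H_\infty$ norm of $Q_i$, and needs no estimate of the load. The feedforward mismatch affects the bound only through $\mu$.

\subsection{Roads in the plane}
\label{sec:plane}

We finally drop the small-angle model, together with the constraint on the gain. The desired path is a unit-speed curve $\Gamma:[0,\infty)\to\R^2$ of curvature at most $\kappa_0$. It may cross itself. We assume that each measured trail is a continuous curve that can be parametrized by the arc length of the predecessor's fitted path so as to stay within $d$ of it. The follower does not know this parametrization. The leader's fitted path is $\Gamma$, and all vehicles know the starting point $x_0=\Gamma(0)$ in the common frame.

Let $h=\sqrt{d/\kappa_0}$ and $\zeta=\sqrt{\kappa_0d}$, and choose $\omega\in[4\zeta,8\zeta]$ with $2\pi/\omega$ an integer. The following law is a pure-pursuit rule \cite{coulter} with quantized headings.
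\begin{itemize}
\item Given $x_k$, move along the measured trail from $q_{k-1}$, or from its start if $k=0$. Let $q_k$ be the first point at distance $3h/4$ from $x_k$.
\item Round the direction of $q_k-x_k$ to the nearest multiple of $\omega$. Place $x_{k+1}$ at distance $h$ from $x_k$ in that direction.
\item Replace each corner of the polygon $x_0,x_1,\dots$ by the circular arc tangent to its two edges at distance $h/5$ from the corner. The result is the fitted path.
\end{itemize}
The fitted path is a circular-arc spline, as in \cite{liu}, and needs a preview of order $h$.

\begin{theorem}[Planar roads]
\label{thm:plane}
There are absolute constants $K$ and $\zeta_0>0$ such that, if $\zeta\le\zeta_0$, all followers obtain the same fitted path. It has curvature at most $K\kappa_0$, and can be parametrized so as to stay within $Kd$ of $\Gamma$.
\end{theorem}

\begin{proof}
Scale lengths so that $h=1$. Then $d=\kappa_0=\zeta$.

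\emph{First follower.} Let $u$ be its measured trail, with $|u-\Gamma|\le\zeta$, and write $q_k=u(t_k)$ and $t_{-1}=0$. We show by induction that there are $s_k$ such that $x_k$ lies on the normal to $\Gamma$ at $s_k$, at a distance $o_k\le K_1\zeta$, and $t_{k-1}\in[s_k-0.3,s_k]$. This holds for $k=0$ with $s_0=0$. In the induction step, the constants in $O(\zeta)$ do not depend on $K_1$, and $\zeta_0$ is chosen after $K_1$.

Use coordinates with origin $\Gamma(s_k)$ and first axis along the tangent. For $|t|\le2$, both $\Gamma(s_k+t)$ and $u(s_k+t)$ equal $(t,0)+O(\zeta)$ where defined, and $x_k=(0,\pm o_k)$. Hence $t_k-s_k\in(0.74,0.76)$. Rounding changes the direction by $O(\zeta)$, so
\[
x_{k+1}=\tfrac43q_k-\tfrac13x_k+O(\zeta).
\]
The first coordinate of $x_{k+1}$ is in $(0.98,1.02)$. The second has magnitude at most $o_k/3+O(\zeta)$. Let $\Gamma(s_{k+1})$ be a nearest point to $x_{k+1}$ on $\Gamma([s_k,s_k+2])$. Then $s_{k+1}-s_k\in(0.97,1.03)$, and $o_{k+1}\le o_k/3+K_0\zeta$ for an absolute $K_0$. Taking $K_1=3K_0/2$ completes the induction.

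The ends of edge $k$ are within $K_1\zeta$ of $\Gamma(s_k)$ and $\Gamma(s_{k+1})$. The edge is therefore within $O(\zeta)$ of that arc of $\Gamma$, in both position and direction. Consecutive edges meet at angles $O(\zeta)$. Rounding the corners moves the polygon by $O(\zeta)$ and gives curvature $O(\zeta)$. Undoing the scaling gives the stated bounds.

\emph{Later followers.} Suppose the predecessor has the fitted path just constructed. We show by induction on $k$ that the follower recovers $x_{k+1}$, and that its $q_k$ corresponds to a point of edge $k$ at a distance between $0.74$ and $0.76$ from $x_k$.

The search for $q_k$ starts at a point corresponding to one within $0.26$ of $x_k$. From there, the fitted path stays within $0.74$ of $x_k$ until it has covered that distance along edge $k$. It then runs straight to the distance $0.8$. For $\zeta<0.01$, the measured trail first reaches the distance $3/4$ while the corresponding point is between $0.74$ and $0.76$. Thus $q_k$ is within $\zeta$ of edge $k$. The direction of $q_k-x_k$ differs from that of the edge by at most $\arcsin(4\zeta/3)<\omega/2$, and rounding recovers $x_{k+1}$ exactly.
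\end{proof}

\section{Conclusions}

For a convoy that follows only the predecessor's trail, with bounded sensing errors and a curvature limit above that of the road, uniformly bounded lateral errors require three things in the small-angle model:
\begin{itemize}
\item a gain greater than one;
\item a coordinate frame common to the vehicles;
\item a positive preview.
\end{itemize}
With enough finite preview, they also suffice, and leader information is not needed. The negative results of \cite{kumar,li1,li2} stand for the linear laws that they treat, but the non-amplification criterion is itself an obstacle to bounded errors. The best offset at peak gain $\gamma$ is $2d\gamma/(\gamma-1)$, and a curvature limit changes it by a factor independent of $\gamma$. Unbounded random noise, the least preview as $\gamma$ approaches one, and a planar law with gain close to one remain open.

\end{document}
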